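\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S^m}
\newcommand{\T}{\mathsf T}
\newcommand{\He}{\mathsf H}
\newcommand{\W}{\mathcal W}
\newcommand{\bi}{\mathbf i}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Global convergence for every multiindex\\ in locally definite multiparameter eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
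Eisenmann's Newton method for multiparameter eigenvalue problems is known to converge globally for the multiindex $(1,\dots,1)$ of a problem that is both left and right definite. We give a smoothed Newton method that converges globally for every signed multiindex of every locally definite Hermitian problem, given a bound $\kappa$ on its condition number. In exact arithmetic, the number of steps needed for accuracy $\varepsilon$ is polynomial in the number of parameters, the matrix sizes, $\kappa$ and $\log(1/\varepsilon)$. For each fixed problem, the mean number of steps over the multiindices obeys such a bound with $\log\kappa$ in place of $\kappa$. For left definite problems we reduce every multiindex to a contraction in the maximum norm. With a recent fixed point algorithm, this gives any prescribed eigenvalue of a rational left definite problem in time polynomial in the input length, $\log(1/\varepsilon)$ and the logarithm of the reciprocal definiteness margin.
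\end{abstract}

\section{Introduction}

This paper concerns the homogeneous \emph{multiparameter eigenvalue problem} (MEP)
\begin{equation}\label{eq:mep}
A_k(\lambda)u_k=0,\qquad A_k(\lambda)=\lambda_0A_{k0}+\lambda_1A_{k1}+\dots+\lambda_mA_{km},\qquad k=1,\dots,m,
\end{equation}
with Hermitian matrices $A_{k\ell}\in\C^{n_k\times n_k}$. The unknowns are an eigenvalue $\lambda\neq0$ and unit vectors $u_k$. Setting $\lambda_0=1$ gives the usual inhomogeneous problem. Throughout,
\[
n=\max_k n_k,\qquad \nu=n_1+\dots+n_m,\qquad N=n_1\cdots n_m .
\]
If the problem is locally definite, its eigenvalues can be taken real. They are then labeled by a sign and a multiindex $\bi=(i_1,\dots,i_m)$, which records that $0$ is the $i_k$-th largest eigenvalue of $A_k(\lambda)$. In Sturm--Liouville problems obtained by separation of variables, the multiindex counts the zeros of the eigenfunctions. We refer to \cite{Atkinson,Volkmer} for the theory.

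The classical solution by operator determinants \cite{Atkinson} leads to matrices of order $N$, which is exponential in $m$. Continuation methods avoid these matrices. They were developed for right definite two-parameter problems in \cite{Plestenjak} and for general problems in \cite{DYY,RDYL}, with the aim of finding the whole spectrum. Other approaches include bisection for two parameters \cite{Ji} and contour integration \cite{GT}. We know of no bound for these methods that shows a prescribed multiindex to be reachable at a cost polynomial in $m$.

The closest earlier work is due to Eisenmann \cite{Eisenmann}, following a two-parameter method of Eisenmann and Nakatsukasa \cite{EN}. He applies a semismooth Newton method to the vector of the $i_k$-th largest eigenvalues of the $A_k(\lambda)$ and proves local quadratic convergence. His global theorem \cite[Section~4.1]{Eisenmann} gives linear convergence when the problem is both left and right definite and $\bi=(1,\dots,1)$. For this iteration a restriction on $\bi$ is necessary. Indeed, the one-parameter problem
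\[
\operatorname{diag}(\lambda_1-1,\ 3\lambda_1-6,\ \lambda_1-3)\,u=0
\]
is left and right definite, and its eigenvalue of index $2$ is $\lambda_1=2$, but the iteration for this index cycles between $1$ and $3$. A damped variant is proposed in \cite{Eisenmann} without a convergence proof.

We remove the restriction on the multiindex, weaken the definiteness assumptions, and bound the cost. After the preliminaries in Section~\ref{sec:def}, we construct in Section~\ref{sec:newton} a smoothed Newton method that needs only local definiteness and a bound $\kappa$ on the condition number. Theorem~\ref{thm:main} shows that it converges linearly for every signed multiindex and all starting vectors, also at multiple eigenvalues. It further shows that, for each fixed problem, the mean number of Newton steps over the $N$ multiindices is
\[
\mathcal O\bigl(m^2\nu\,p^3\log p\bigr),\qquad p=\mathcal O\bigl(\log(2mn\kappa/\varepsilon)\bigr).
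\]
These statements refer to exact arithmetic. The logarithmic dependence matters because problems with Vandermonde structure become ill conditioned quickly as $m$ grows \cite[Section~5.2]{Eisenmann}. In Section~\ref{sec:left} we assume left definiteness, but not right definiteness. For rational data, Theorem~\ref{thm:left} then bounds the bit complexity for \emph{each} multiindex by a polynomial in which the definiteness margin enters only through its logarithm. The same argument extends Eisenmann's global theorem, for his own iteration, to problems that are only left definite (Corollary~\ref{cor:old}).

Several ingredients come from elsewhere. Smoothing is a standard way to globalize semismooth Newton methods \cite{CQS}. Ours is the Walsh convolution \cite{Walsh,MSS}, used to separate zeros in the spirit of Nuij \cite{Nuij}. Its effect on interlacing and on the spacing of zeros is known \cite{MMP}. The idea of averaging a B\'ezout bound over all real paths is taken from the work of Dedieu, Malajovich and Shub on the central path \cite{DMS}. Cutting a curve at the zeros of its high derivatives is a device of Yomdin and Gromov \cite{Yomdin,Gromov}. To our knowledge, changes of the spectral parameters that produce a sign pattern as in Section~\ref{sec:left} go back to Binding \cite{Binding}. We need a quantitative and computable version. The running time in Theorem~\ref{thm:left}, and no other result here, relies on the recent algorithm for contractions in \cite{OpenAI,Fearnley}.

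\section{Definite multiparameter eigenvalue problems}\label{sec:def}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Sp$ for the unit sphere of $\R^{m+1}$, and $\eig_i(B)$ for the $i$-th largest eigenvalue of a Hermitian matrix $B$. We scale the equations so that
\begin{equation}\label{eq:scale}
\|A_k(\lambda)\|\le\|\lambda\|\qquad\text{for all }\lambda\in\R^{m+1}\text{ and all }k,
\end{equation}
and assume this from now on. For unit vectors $u=(u_1,\dots,u_m)$, let $W(u)$ be the real $m\times(m+1)$ matrix with entries $u_k^\He A_{k\ell}u_k$. The MEP is \emph{locally definite} if every $W(u)$ has rank $m$. Put
\[
F_\bi(\lambda)=\bigl(\eig_{i_1}(A_1(\lambda)),\dots,\eig_{i_m}(A_m(\lambda))\bigr).
\]
An eigenvalue $\lambda\in\Sp$ with eigenvectors $u$ has the \emph{signed index} $(\bi,\sigma)$ if $F_\bi(\lambda)=0$ and $\det\binom{\lambda^\T}{W(u)}$ has the sign $\sigma\in\{+,-\}$.

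\begin{theorem}[{\cite[Theorems 1.4.1 and 1.4.3]{Volkmer}}]\label{thm:volkmer}
Let \eqref{eq:mep} be locally definite. Then each signed index belongs to exactly one eigenvalue $\lambda^{\bi,\sigma}\in\Sp$. Moreover, for each $s\in\{-1,1\}^m$ there is $\alpha\in\R^{m+1}$ with $s_kA_k(\alpha)\succ0$ for all $k$.
\end{theorem}

Let $\W$ be the convex hull of all $W(u)$. It consists of the matrices with entries $\tr(\rho_kA_{k\ell})$, where the $\rho_k$ are \emph{density matrices}, that is, $\rho_k\succeq0$ and $\tr\rho_k=1$. The set $\W$ is compact, and all rows of its elements have norm at most $1$.

Assume local definiteness. For $y\ne0$, choosing $s_k$ as the sign of $y_k$ in Theorem~\ref{thm:volkmer} gives $y^\T W\alpha>0$ for all $W\in\W$. By compactness there is a finite $\kappa$ such that
\begin{equation}\label{eq:kappa}
\|y\|_1\le\kappa\|W^\T y\|\qquad\text{for all }W\in\W,\ y\in\R^m .
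\end{equation}
Necessarily $\kappa\ge1$. We call any such $\kappa$ a \emph{condition bound}, and the least one the \emph{condition number}. For $W\in\W$, let $v(W)$ be the unit vector in $\ker W$ with $\det\binom{v(W)^\T}{W}>0$. Then $\det\binom{x^\T}{W}$ is a positive multiple of $v(W)^\T x$.

The next lemma extends the notion of sign to approximate eigenvalues.

\begin{lemma}\label{lem:sign}
Let $W\in\W$ and $\lambda\in\Sp$.
\begin{enumerate}
\item[(i)] $\dist(x,\ker W)\le\kappa\|Wx\|_\infty$ for all $x\in\R^{m+1}$.
\item[(ii)] If $\|W\lambda\|_\infty<1/\kappa$, then $\det\binom{\lambda^\T}{W}\neq0$, and its sign is the same for all such $W$. We call it the sign of $\lambda$.
\item[(iii)] If $\|W\lambda\|_\infty\le1/(2\kappa)$, then $\|d\|\le\frac2{\sqrt3}\kappa\|Wd\|_\infty$ for all $d\perp\lambda$. Moreover, every $\lambda'\in\Sp$ with $\|\lambda'-\lambda\|<1/(2\kappa)$ has a sign, equal to that of $\lambda$.
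\end{enumerate}
\end{lemma}

\begin{proof}
Write the component of $x$ orthogonal to $\ker W$ as $W^\T y$. Then $\|W^\T y\|^2=y^\T Wx\le\kappa\|W^\T y\|\,\|Wx\|_\infty$, which is (i).

In (ii), part (i) gives $\dist(\lambda,\ker W)<1$, so $v(W)^\T\lambda\ne0$. The matrices $W$ in question form a convex set, so the sign is constant on it.

In (iii), the angle between $\lambda$ and $\ker W$ has sine at most $1/2$. Hence $|v(W)^\T d|\le\|d\|/2$ and $\dist(d,\ker W)\ge\frac{\sqrt3}2\|d\|$, and (i) gives the estimate. Finally, $\|Wx\|_\infty<1/\kappa$ for all $x$ on the short arc from $\lambda$ to $\lambda'$, so the determinant does not vanish there.
\end{proof}

In this notation, the iteration of \cite{Eisenmann} reads
\begin{equation}\label{eq:old}
\lambda^{(j)}=\sigma\,v\bigl(W(u^{(j-1)})\bigr),\qquad u_k^{(j)}\ \text{a unit eigenvector for }\eig_{i_k}\bigl(A_k(\lambda^{(j)})\bigr).
\end{equation}
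The MEP is \emph{right definite} if the last $m$ columns of $W(u)$ always have positive determinant. In that case, dividing the iterates with $\sigma=+$ by their coordinate $\lambda_0$ gives the inhomogeneous form of the iteration.

\section{A smoothed Newton method}\label{sec:newton}

We replace $F_\bi$ by a smooth function with two properties. Its Jacobians stay in $\W$, which will give global convergence. Its zeros satisfy polynomial equations of low degree that do not depend on $\bi$, which will give the bound on the mean cost.

\subsection{Smoothing the eigenvalues}

In this subsection $n$ is the order of a Hermitian matrix $B$. For $a,c\in\R^n$ consider
\[
\varphi(x;a,c)=\frac1{n!}\sum_{\pi\in S_n}\prod_{j=1}^n\bigl(x-a_j-c_{\pi(j)}\bigr).
\]
By a theorem of Walsh \cite{Walsh}, see also \cite{MSS}, all zeros of this polynomial in $x$ are real. Let $b_j=j-(n+1)/2$, let $a$ be the vector of eigenvalues of $B$, and define for $\tau\in\R$
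\begin{equation}\label{eq:Phi}
\Phi(x;B,\tau)=\varphi(x;a,\tau b)=L_\tau\det(xI-B),\qquad
L_\tau=\sum_{j=0}^n\frac{(n-j)!}{n!}\,s_j(b)\,(-\tau)^j\,\partial_x^j .
\end{equation}
Here $s_j$ is the $j$-th elementary symmetric polynomial, and the second equality follows by expanding in $\tau$. Thus $\Phi$ is a homogeneous polynomial of degree $n$ in $x$, $\tau$ and the entries of $B$. We denote its zeros in $x$ by $f_1(B,\tau)\ge\dots\ge f_n(B,\tau)$. Note that $f_i(B,0)=\eig_i(B)$.

\begin{lemma}\label{lem:smooth}
Let $B,B',H$ be Hermitian.
\begin{enumerate}
\item[(i)] $|f_i(B,\tau)-f_i(B',\tau')|\le\|B-B'\|+\frac n2|\tau-\tau'|$.
\item[(ii)] For $\tau>0$ we have $f_i-f_{i+1}\ge\tau$. The function $f_i$ is real analytic there, and its derivative with respect to $B$ is $H\mapsto\tr(\rho H)$ for a density matrix $\rho$.
\item[(iii)] For $\tau>0$ we have $\bigl|\frac{d^2}{ds^2}f_i(B+sH,\tau)\bigr|\le2\|H\|^2/\tau$.
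\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_1\ge\dots\ge r_n$ be the zeros of $\varphi$, and let $r_i'$ be the zeros after one entry of $a$ or $c$ has been increased. We claim that
\begin{equation}\label{eq:interlace}
r_i\le r_i'\qquad\text{and}\qquad r'_{i+1}\le r_i .
\end{equation}
By symmetry it suffices to treat $a_1$. Write $\varphi=U-a_1V$ with monic real polynomials $U,V$ of degrees $n,n-1$ that do not depend on $a_1$. By Walsh's theorem, $U/V$ takes no real value off the real axis, and hence has no pole there either. Since $U/V=x+\mathcal O(1)$ at infinity, it maps the upper half-plane into itself. Its poles are therefore simple, and it increases from $-\infty$ to $\infty$ on each of the intervals into which they cut $\R$. The zeros of $\varphi$ are the zeros of $\gcd(U,V)$ together with one solution of $U/V=a_1$ in each interval. When $a_1$ increases, the number of zeros to the right of any given point thus grows by $0$ or $1$. This proves \eqref{eq:interlace}.

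Each $r_i$ is thus nondecreasing in all entries. It also increases by $s$ if all entries of $a$, or all entries of $c$, increase by $s$. So it is $1$-Lipschitz in $a$ and in $c$ for the maximum norm, and Weyl's inequality gives (i).

Increasing the smallest entry of $\tau b$ by $n\tau$ gives a permutation of $\tau b+(\tau,\dots,\tau)$. Hence \eqref{eq:interlace} yields $f_{i+1}+\tau\le f_i$. Simple zeros are analytic. Moreover, $f_i$ is monotone for the order $\preceq$ and $f_i(B+sI,\tau)=f_i(B,\tau)+s$. Its gradient is therefore positive semidefinite with trace one, which proves (ii).

For (iii) we use the Helton--Vinnikov theorem \cite{HV,LPR}. It states that a real form $h(x,y,z)$ of degree $n$ which is monic in $x$, and has only real zeros in $x$ for all real $y,z$, equals $\det(xI-yC_0-zC_1)$ with real symmetric $n\times n$ matrices $C_0,C_1$. Apply it to $h=\Phi(x;yB+zH,y\tau)$. Setting $y=0$ shows $\|C_1\|=\|H\|$. Setting $y=1$ shows $f_i(B+sH,\tau)=\eig_i(C_0+sC_1)$. With orthonormal eigenvectors $v_j$ of $C_0+sC_1$, the second derivative equals $2\sum_{j\ne i}(v_j^\T C_1v_i)^2/(f_i-f_j)$. Now (ii) gives the bound.
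\end{proof}

Differentiating $\Phi(f_i;B,\tau)=0$ shows that $\rho=\Psi/\tr\Psi$, where $\Psi$ is the value of $L_\tau\adj(xI-B)$ at $x=f_i$. Given $f_i$ and an eigendecomposition of $B$, this takes $\mathcal O(n^3)$ operations.

\subsection{A homotopy and its Newton corrector}

For the rest of Section~\ref{sec:newton}, let the MEP be locally definite with condition bound $\kappa$, and let again $n=\max_kn_k$. Fix arbitrary unit starting vectors $u^{(0)}$, and let $w_k^\T$ be the rows of $W_0=W(u^{(0)})$. Set
\[
\theta=\frac1{2n\kappa},\qquad\eta=\frac1{8n\kappa^3}.
\]
For a signed index $(\bi,\sigma)$ and $0\le t\le1$, define $G=(G_1,\dots,G_m)$ by
\begin{equation}\label{eq:G}
G_k(\lambda,t)=f_{i_k}\bigl((1-t)A_k(\lambda),\,\theta t\bigr)+t\,w_k^\T\lambda .
\end{equation}
Then $G$ is continuous and $G(\cdot,0)=F_\bi$. For $t>0$, Lemma~\ref{lem:smooth}(ii) shows that the Jacobian $G'=\partial_\lambda G$ has the form $(1-t)W+tW_0$ with $W\in\W$. Hence $G'\in\W$, and each $G_k$ is $1$-Lipschitz in $\lambda$. Since $f_i$ is positively homogeneous, Euler's identity gives $f_i=\tr(\rho B)+\tau\partial_\tau f_i$, where $|\partial_\tau f_i|\le n/2$. For $\lambda\in\Sp$ it follows that
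\begin{equation}\label{eq:Gbounds}
\|G-G'\lambda\|_\infty\le\frac1{4\kappa},\qquad\|\partial_tG\|_\infty\le2+\frac{n\theta}2\le\frac94 .
\end{equation}
In particular, Lemma~\ref{lem:sign}(iii) applies with $W=G'(\lambda,t)$ whenever $\|G(\lambda,t)\|_\infty\le1/(4\kappa)$.

\begin{proposition}\label{prop:path}
For $0<t\le1$, the function $G(\cdot,t)$ has exactly one zero $\lambda(t)\in\Sp$ of sign $\sigma$. It is real analytic in $t$, and $\|\lambda(t)-\lambda^{\bi,\sigma}\|\le3\kappa t$.
\end{proposition}

\begin{proof}
At $t=1$ the equations are linear, namely $w_k^\T\lambda=\theta\bigl(i_k-(n_k+1)/2\bigr)$. By Lemma~\ref{lem:sign}(i), their solution $y$ of least norm satisfies $\|y\|\le1/4$. So there is exactly one solution of each sign on $\Sp$, given by
\begin{equation}\label{eq:start}
\lambda(1)=y+\sigma\sqrt{1-\|y\|^2}\;v(W_0).
\end{equation}
At every zero of $G$ in $\Sp\times(0,1]$ the matrix $\binom{\lambda^\T}{G'}$ is invertible. By the implicit function theorem and compactness of $\Sp$, the zero set is a finite covering of $(0,1]$. It therefore consists of two analytic curves, and the sign is constant along each.

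Since $\dot\lambda\perp\lambda$ and $G'\dot\lambda=-\partial_tG$, we have $\|\dot\lambda\|\le\frac2{\sqrt3}\cdot\frac94\kappa\le3\kappa$. Thus $\lambda(t)$ has a limit as $t\to0$. The limit is a zero of $F_\bi$, and it has sign $\sigma$ by Lemma~\ref{lem:sign}(iii). By Theorem~\ref{thm:volkmer} it equals $\lambda^{\bi,\sigma}$.
\end{proof}

The Newton step on the sphere is
\[
\mathcal N_t(x)=\frac{x+d}{\|x+d\|},\qquad\text{where}\quad G'(x,t)\,d=-G(x,t),\quad x^\T d=0 .
\]
If one puts $t=0$ and $G'=W(u)$, the equation for $d$ becomes $W(u)(x+d)=0$, as in \eqref{eq:old}. We call $x\in\Sp$ \emph{admissible at $t$} if $\|G(x,t)\|_\infty\le\eta t$ and $x$ has sign $\sigma$. Both conditions can be tested, since under the first one the sign of $x$ is that of $\det\binom{x^\T}{G'(x,t)}$. The next lemma shows that this test rules out jumps to another path.

\begin{lemma}\label{lem:newton}
Let $x$ be admissible at $t\in(0,1]$ and $r=\|G(x,t)\|_\infty$. Then $\|x-\lambda(t)\|\le3\kappa r$. All iterates $\mathcal N_t^j(x)$ are admissible at $t$, and $\|G(\mathcal N_t^j(x),t)\|_\infty\le2\eta t\,2^{-2^j}$.
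\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sign}(iii), $d$ exists and $\|\mathcal N_t(x)-x\|\le\|d\|\le\frac2{\sqrt3}\kappa r$. Lemma~\ref{lem:smooth}(iii) gives $\|G(x+d,t)\|_\infty\le\|d\|^2/(\theta t)$. Normalization moves $x+d$ by at most $\|d\|^2/2\le\|d\|^2/(4\theta t)$. So the new residual is at most
\[
\frac54\cdot\frac43\cdot\frac{\kappa^2r^2}{\theta t}\le\frac{r^2}{2\eta t}\le\frac r2 .
\]
Induction gives the residual bound and shows that the step lengths sum to at most $3\kappa r<1/(2\kappa)$. The iterates therefore converge to a zero of $G(\cdot,t)$. By Lemma~\ref{lem:sign}(iii), they and their limit have sign $\sigma$, so the limit is $\lambda(t)$.
\end{proof}

\subsection{Following the path}

The region of admissible points is narrow when $\kappa$ is large. To take long steps nevertheless, we extrapolate with high order. For a tolerance $0<\varepsilon\le1$ let
\begin{equation}\label{eq:pq}
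p=\bigl\lceil\log_2(384\,mn\kappa^4/\varepsilon)\bigr\rceil,\qquad q=\bigl\lceil\log_2(2p^2)\bigr\rceil .
\end{equation}
Note that $p\ge9$ and $8/\eta\le2^p$.

\begin{algorithm}[Smoothed Newton method]\label{alg}
The input is the MEP, a condition bound $\kappa$, a signed index $(\bi,\sigma)$, unit vectors $u^{(0)}$ and a tolerance $\varepsilon$. Start with $t=1$ and $x=\lambda(1)$ from \eqref{eq:start}. While $t>\varepsilon/(4\kappa)$, carry out the following \emph{pass}.
\begin{enumerate}
\item Replace $x$ by $\mathcal N_t^q(x)$ and set $h_0=\eta t/8$.
\item For $j=1,\dots,p$, set $t_j=t-jh_0/p$ and $x_j=\mathcal N_{t_j}^q(x)$.
\item Let $Q$ be the vector polynomial of degree less than $p$ with $Q(t_j)=x_j$ for all $j$.
\item Among the numbers $h_0,2h_0,4h_0,\dots$ not exceeding $t/2$, take the largest $h$ for which $Q(t-h)/\|Q(t-h)\|$ is defined and admissible at $t-h$. Replace $x$ by this point and $t$ by $t-h$.
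\end{enumerate}
Return $x$.
\end{algorithm}

We work in exact arithmetic and count \emph{evaluations}, each of which computes $G$ and $G'$ at one point and factorizes $\binom{x^\T}{G'}$. For each $k$, an evaluation needs one Hermitian eigendecomposition of order $n_k$ and one zero of a real-rooted polynomial of degree $n_k$. It needs $\mathcal O(\sum_k(n_k^3+mn_k^2)+m^3)$ further operations. Step~4 has at most $p$ candidates. So a pass uses $\mathcal O(p\log p)$ evaluations, plus $\mathcal O(mp^2)$ operations for the interpolation.

Let $Z=Z_{\bi,\sigma}$ consist of $0$, $1$ and the zeros in $(0,1)$ of those derivatives $\lambda_\ell^{(p)}(t)$ and $\lambda_\ell^{(p+1)}(t)$, $0\le\ell\le m$, that do not vanish identically. This set is used only in the analysis. We first show that it is small on average, and then that the steps are long away from it.

\begin{proposition}\label{prop:count}
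For fixed $u^{(0)}$, $\kappa$ and $p$,
\[
\sum_{\bi,\sigma}\bigl(|Z_{\bi,\sigma}|-2\bigr)\le8Np\,(m+1)^2(\nu+1).
\]
\end{proposition}

\begin{proof}
Consider the polynomials
\[
P_0=\lambda^\T\lambda-1,\qquad P_k=\Phi\bigl(-t\,w_k^\T\lambda;\,(1-t)A_k(\lambda),\,\theta t\bigr),\quad k=1,\dots,m .
\]
They do not depend on $(\bi,\sigma)$. By homogeneity of $\Phi$, the polynomial $P_k$ has degree at most $n_k$ in $\lambda$ and at most $n_k$ in $t$. For real arguments, $P_k$ is up to sign the product of the $n_k$ functions \eqref{eq:G} with $i_k=1,\dots,n_k$. For $t>0$, at most one factor vanishes, by Lemma~\ref{lem:smooth}(ii).

Consequently the $2N$ paths $(\lambda(t),t)$, $0<t\le1$, are pairwise disjoint and solve $P_0=\dots=P_m=0$. On each of them, $\partial_\lambda P_k$ is a nonzero multiple of the $k$-th row of $G'$. So $D=\det\partial_\lambda(P_0,\dots,P_m)$ does not vanish on the paths.

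Cramer's rule gives $\dot\lambda_\ell=D_\ell/D$ on every path, where the polynomials $D$ and $D_\ell$ have degree at most $\nu+1$ in $\lambda$ and in $t$. Let $\mathcal D=D\,\partial_t+\sum_\ell D_\ell\,\partial_{\lambda_\ell}$, and define
\[
R_{\ell,1}=D_\ell,\qquad R_{\ell,j+1}=D\cdot\mathcal DR_{\ell,j}-(2j-1)R_{\ell,j}\cdot\mathcal DD .
\]
By induction, $\lambda_\ell^{(j)}=R_{\ell,j}/D^{2j-1}$ on every path, and $R_{\ell,j}$ has degree at most $g_j=(2j-1)(\nu+1)$ in $\lambda$ and in $t$.

Suppose that on some path $\lambda_\ell^{(j)}$ vanishes at $t_0\in(0,1)$ but not identically. Since $D\neq0$, the complex solutions of $P_0=\dots=P_m=0$ near $(\lambda(t_0),t_0)$ form the graph of the holomorphic extension of that path. Hence this point is an isolated solution in $\C^{m+1}\times\C$ of
\[
P_0=\dots=P_m=R_{\ell,j}=0 .
\]
The multihomogeneous B\'ezout theorem \cite{MS} states that $m+2$ polynomials with degrees at most $\alpha_k$ in $\lambda$ and $\beta_k$ in $t$ have no more isolated common zeros than the coefficient of $X^{m+1}Y$ in $\prod_k(\alpha_kX+\beta_kY)$. Here the product is $2Ng_jX(X+Y)^{m+1}$, and the coefficient is $2Ng_j(m+1)$. It remains to sum over $\ell=0,\dots,m$ and $j=p,p+1$, using $g_p+g_{p+1}=4p(\nu+1)$.
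\end{proof}

\begin{proposition}\label{prop:step}
A pass that starts with a point admissible at $t$ is well defined, and its step length satisfies
\[
h\ge\max\Bigl\{\frac{\eta t}8,\ \frac{\dist(t,Z)}{24}\Bigr\}\ge2^{-p}.
\]
\end{proposition}

\begin{proof}
After step~1, the residual at $t$ is at most $\eta t/8$. By \eqref{eq:Gbounds}, the residual at $t_j$ is at most $\eta t/8+9h_0/4\le\eta t/2\le\eta t_j$. So $x$ is admissible at each $t_j$. By Lemma~\ref{lem:newton}, $x_j$ is admissible at $t_j$ and
\begin{equation}\label{eq:nodes}
\|x_j-\lambda(t_j)\|\le6\kappa\eta\,2^{-2^q}\le2^{-2p^2}.
\end{equation}
Since $Q(t-h_0)=x_p$, the candidate $h_0$ always qualifies. Also $h_0>\eta\varepsilon/(32\kappa)\ge2^{-p}$. The candidates double, and $\dist(t,Z)\le t$. It therefore suffices to show that every candidate $h\le\dist(t,Z)/12$ qualifies.

Let $\xi\in(0,1)\setminus Z$ and $\zeta=\dist(\xi,Z)$. Between consecutive points of $Z$, the function $|\lambda_\ell^{(p)}|$ is monotone. It is thus at least $|\lambda_\ell^{(p)}(\xi)|$ on an interval of length $\zeta$ with endpoint $\xi$. On this interval take the $p$-th finite difference of $\lambda_\ell$ with spacing $\zeta/p$. It equals $(\zeta/p)^p$ times an intermediate value of $\lambda_\ell^{(p)}$, and its modulus is at most $2^p$ because $|\lambda_\ell|\le1$. Hence
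\begin{equation}\label{eq:deriv}
|\lambda_\ell^{(p)}(\xi)|\le(2p/\zeta)^p\le p!\,(2\mathrm e/\zeta)^p .
\end{equation}

Put $s=t-h$, and let $\tilde Q$ interpolate the exact values $\lambda(t_j)$. Every $\xi\in[s,t]$ has $\dist(\xi,Z)\ge11h$, and $|s-t_j|\le h$. The interpolation remainder formula and \eqref{eq:deriv} give
\[
|\tilde Q_\ell(s)-\lambda_\ell(s)|\le(2\mathrm e/11)^p\le2^{-p}.
\]
The nodes have spacing $\eta t/(8p)$ and $h\le t/2$. So the moduli of the Lagrange basis polynomials at $s$ sum to at most $p(4p/\eta)^{p-1}\le(4p/\eta)^p\le2^{2p^2-p}$. With \eqref{eq:nodes} we obtain $\|Q(s)-\tilde Q(s)\|\le2^{-p}$.

Altogether $\|Q(s)-\lambda(s)\|\le(1+\sqrt{m+1})2^{-p}\le3m2^{-p}<1$. Normalization at most doubles this error, so
\[
\Bigl\|\frac{Q(s)}{\|Q(s)\|}-\lambda(s)\Bigr\|\le6m2^{-p}\le\frac{\eta\varepsilon}{8\kappa}\le\eta s .
\]
The residual at $s$ is therefore at most $\eta s$, and the sign is $\sigma$ by Lemma~\ref{lem:sign}(iii).
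\end{proof}

\subsection{Global convergence and complexity}

\begin{theorem}\label{thm:main}
Let the MEP \eqref{eq:mep} be locally definite and scaled as in \eqref{eq:scale}, with condition bound $\kappa$. Let $0<\varepsilon\le1$, let $p$ be given by \eqref{eq:pq}, and let $u^{(0)}$ be any unit vectors.
\begin{enumerate}
\item[(a)] For every signed index $(\bi,\sigma)$, Algorithm~\ref{alg} is well defined, and after $j$ passes
\[
\|x-\lambda^{\bi,\sigma}\|\le4\kappa\Bigl(1-\frac1{64n\kappa^3}\Bigr)^j .
\]
It stops after at most $\lceil64n\kappa^3\ln(4\kappa/\varepsilon)\rceil$ passes, with $\|x-\lambda^{\bi,\sigma}\|\le\varepsilon$.
\item[(b)] For fixed $\sigma$ and $u^{(0)}$, the mean number of passes over the $N$ multiindices is at most
\[
300\,(m+1)^2(\nu+1)\,p^2 .
\]
The mean number of evaluations is thus $\mathcal O(m^2\nu p^3\log p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:step} and induction, $x$ is always admissible at $t$. Lemma~\ref{lem:newton} and Proposition~\ref{prop:path} give $\|x-\lambda^{\bi,\sigma}\|\le3\kappa\eta t+3\kappa t\le4\kappa t$. Each pass multiplies $t$ by at most $1-\eta/8$. This proves (a).

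For (b), let $a<b$ be consecutive points of $Z$. We count the passes that start in $(a,b]$, using $(25/24)^{17}>2$ and $(23/24)^{17}<1/2$. After the first pass that starts in the upper half of the interval, $b-t\ge2^{-p}$. Each further pass starting there multiplies $b-t$ by at least $25/24$. So at most $17p+1$ passes start in the upper half. In the lower half, each pass multiplies $t-a$ by at most $23/24$, and once $t-a\le2^{-p}$ the next pass leaves the interval. This again allows at most $17p+1$ passes.

The total number of passes is therefore at most $35p\,(|Z|-1)$. By Proposition~\ref{prop:count}, its mean over $\bi$ is at most $35p\bigl(8p(m+1)^2(\nu+1)+1\bigr)$, which gives (b).
\end{proof}

Part (b) makes no genericity or randomness assumption on the matrices. By Markov's inequality, at most a fraction $\alpha$ of the multiindices need more than $1/\alpha$ times the stated number of passes. Approximate eigenvectors come at no extra cost, since a unit eigenvector $u_k$ for $\eig_{i_k}(A_k(x))$ satisfies $\|A_k(x)u_k\|\le\varepsilon$.

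Close to the solution one can switch to \eqref{eq:old} and keep its quadratic convergence. We record an explicit form of this local result of \cite{Eisenmann}.

\begin{proposition}
Let $\lambda^*=\lambda^{\bi,\sigma}$, and let $g\in(0,1]$ bound from below the moduli of all nonzero eigenvalues of the matrices $A_k(\lambda^*)$. If $\lambda^{(j)}\in\Sp$ and $r=\|\lambda^{(j)}-\lambda^*\|\le g/(12\kappa)$, then \eqref{eq:old} gives $\|\lambda^{(j+1)}-\lambda^*\|\le6\kappa r^2/g\le r/2$.
\end{proposition}

\begin{proof}
Let $u=u^{(j)}$. Weyl's inequality gives $\|A_k(\lambda^*)u_k\|\le2r$. Hence $|u_k^\He A_k(\lambda^*)u_k|\le\|A_k(\lambda^*)u_k\|^2/g\le4r^2/g<1/\kappa$. By Lemma~\ref{lem:sign}(i) and (ii), the angle between $\lambda^*$ and $\sigma v(W(u))$ is acute and has sine at most $4\kappa r^2/g$. The chord is at most $\sqrt2$ times the sine.
\end{proof}

\section{Left definite problems}\label{sec:left}

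Under left definiteness, no averaging over the multiindices is needed. Let $\mu=(0,\hat\mu)\in\R^{m+1}$ with $\|\mu\|\le1$. For $W\in\W$, let $J$ consist of the last $m$ columns of $W$. Let $c_k(W)$ be the determinant of the matrix obtained from $J$ by replacing its $k$-th row by $\hat\mu^\T$. We call the MEP \emph{left definite} with respect to $\mu$, with \emph{margin} $\delta\in(0,1]$, if
\[
A_{k0}\preceq-\delta I\qquad\text{and}\qquad c_k(W(u))\ge\delta\qquad\text{for all $k$ and $u$}.
\]
By compactness, every problem that is left definite in the sense of \cite{Eisenmann} has such a margin. Since determinants are linear in each row, $c_k(W)\ge\delta$ holds on all of $\W$.

Let $e_0=(1,0,\dots,0)^\T$. The vector $c=c(W)$ satisfies $c^\T=\hat\mu^\T\adj J$, and therefore
\begin{equation}\label{eq:cof}
c^\T J=(\det J)\,\hat\mu^\T,\qquad\det\binom{\mu^\T}{W}=-c^\T We_0>0 .
\end{equation}
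So the problem is locally definite, and $\mu^\T v(W)>0$ for all $W\in\W$. In particular, an eigenvalue $\lambda$ has sign $+$ exactly if $\mu^\T\lambda>0$.

\begin{lemma}\label{lem:basis}
Let the MEP be left definite with margin $\delta$, and put $\gamma=\delta^2/(6m)$. There are $z_1,\dots,z_m\in\R^{m+1}$ such that, for all $k$ and $\ell$,
\begin{equation}\label{eq:basis}
\mu^\T z_\ell=0,\qquad\|z_\ell\|\le1,\qquad A_k(z_\ell)\preceq0\ \text{ if }k\ne\ell,\qquad\sum_{j=1}^mA_k(z_j)\succeq\gamma I .
\end{equation}
If the matrices, $\mu$ and $\delta$ are rational, then rational vectors of this kind can be computed in time polynomial in the length of these data.
\end{lemma}

\begin{proof}
Let $E=\{e_0,\mu\}^\perp$, which has dimension $m-1$. Let $\Pi$ be the orthogonal projection onto $E$, and put $\beta=\delta/(2m)$. We first find $x_\ell\in E$ with
\begin{equation}\label{eq:xl}
\|x_\ell\|\le2,\qquad A_k(x_\ell)\preceq-\beta I\quad\text{for }k\ne\ell .
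\end{equation}
For $m=1$ take $x_1=0$. Otherwise, let $K$ be the set of all $\Pi W^\T y$, where $W\in\W$ and $y$ is a probability vector with $y_\ell=0$. It is compact, and it is convex because the rows of $W$ range independently over convex sets. We have $\|\Pi W^\T y\|=\|J^\T y+s\hat\mu\|$ for some $s\in\R$. The matrix defining $c_\ell(W)$ has rows of norm at most $1$ and determinant at least $\delta$. So each of its rows has distance at least $\delta$ from the span of the others. It follows that $\|\Pi W^\T y\|\ge\delta\|y\|_\infty\ge2\beta$.

If $g$ is the point of least norm in $K$, then $x=-g/\|g\|$ satisfies $A_k(x)\preceq-2\beta I$ for $k\neq\ell$. Thus the convex set
\[
\bigl\{z\in\R^{m+1}:\ \|z\|\le2,\ A_k(\Pi z)\preceq-\beta I\text{ for }k\ne\ell\bigr\}
\]
contains the ball of radius $\beta$ around $x$. For rational data, symmetric Gaussian elimination provides a separation oracle, and the ellipsoid method \cite{GLS} finds a rational point $z$ of this set in polynomial time. Then $x_\ell=\Pi z$ satisfies \eqref{eq:xl}.

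Since $\dim E=m-1$, there is a relation $\sum_\ell d_\ell x_\ell=0$ with $\max_\ell d_\ell=1$. We claim that all $d_\ell$ are positive. Otherwise $S=\{\ell:d_\ell>0\}$ is a nonempty proper subset of $\{1,\dots,m\}$. Consider
\[
y=\sum_{\ell\in S}d_\ell x_\ell=\sum_{\ell\notin S}|d_\ell|x_\ell\in E .
\]
The first sum shows $A_k(y)\prec0$ for $k\notin S$, and the second shows $A_k(y)\preceq0$ for $k\in S$. Hence $c^\T Wy<0$ for any $W\in\W$. But \eqref{eq:cof} gives $c^\T Wy=0$ for $y\in E$, a contradiction.

Now set $z_\ell=d_\ell(x_\ell-\beta e_0)/3$. The first three conditions in \eqref{eq:basis} follow from \eqref{eq:xl} and $\|A_{k0}\|\le1$. The last follows from $\sum_jA_k(z_j)=-\frac\beta3\|d\|_1A_{k0}\succeq\frac{\beta\delta}3I$.
\end{proof}

\begin{proposition}\label{prop:contr}
Let the MEP be left definite, and let $z_1,\dots,z_m$ satisfy \eqref{eq:basis} for some $\gamma\in(0,1)$. For any multiindex $\bi$, define on $\R^m$
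\[
\Lambda(\xi)=\mu+\sum_\ell\xi_\ell z_\ell,\qquad T(\xi)=\xi-F_\bi(\Lambda(\xi)).
\]
Then $T$ preserves the componentwise order, is a contraction with factor $1-\gamma$ in the maximum norm, and maps $[-1/\gamma,1/\gamma]^m$ into itself. If $\xi^*$ is its fixed point, then for all $\xi$
\begin{equation}\label{eq:back}
\Bigl\|\frac{\Lambda(\xi)}{\|\Lambda(\xi)\|}-\lambda^{\bi,+}\Bigr\|\le\frac{2m}{\|\mu\|}\,\|\xi-\xi^*\|_\infty .
\end{equation}
\end{proposition}

\begin{proof}
Put $S_{kk}=I-A_k(z_k)$, and $S_{k\ell}=-A_k(z_\ell)$ for $\ell\ne k$. By \eqref{eq:basis}, $S_{k\ell}\succeq0$ and $\sum_\ell S_{k\ell}\preceq(1-\gamma)I$. The component $T_k(\xi)$ is the $i_k$-th smallest eigenvalue of $-A_k(\mu)+\sum_\ell\xi_\ell S_{k\ell}$. Monotonicity of eigenvalues gives the first two claims, and $\|T(0)\|_\infty\le1$ gives the third.

At the fixed point, $F_\bi(\Lambda(\xi^*))=0$ and $\mu^\T\Lambda(\xi^*)=\|\mu\|^2>0$. So $\Lambda(\xi^*)$ is a positive multiple of $\lambda^{\bi,+}$, of norm at least $\|\mu\|$. Together with $\|\Lambda(\xi)-\Lambda(\xi^*)\|\le m\|\xi-\xi^*\|_\infty$, this gives \eqref{eq:back}.
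\end{proof}

Iterating $T$ thus converges globally for every multiindex, at the rate $1-\gamma$. To obtain a logarithmic dependence on $\gamma$, we use the following theorem from the preprint \cite[Theorem~8]{OpenAI}. An exposition is given in \cite{Fearnley}, and we use the formulation in \cite[Theorem~10]{SP}.

\begin{theorem}[\cite{OpenAI}]\label{thm:fp}
Let $f\colon[-1,1]^m\to[-1,1]^m$ be a contraction with factor $1-2^{-b}$ in the maximum norm, given by an oracle that evaluates it at dyadic points to any requested number of bits. A deterministic algorithm finds a dyadic point within $2^{-a}$ of the fixed point. Apart from the work of the oracle, it uses a number of bit operations polynomial in $m+a+b$, including all query and answer bits.
\end{theorem}

\begin{theorem}\label{thm:left}
Let the MEP \eqref{eq:mep} be scaled as in \eqref{eq:scale} and left definite with respect to $\mu$, with margin $\delta$. Let $\mu$ and the real and imaginary parts of all matrices be rational, of total encoding length $L$. Given these data, any signed index $(\bi,\sigma)$ and $\varepsilon=2^{-s}$ with $s\in\mathbb N$, a deterministic algorithm computes a rational vector $y\neq0$ with
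\[
\bigl\|\,y/\|y\|-\lambda^{\bi,\sigma}\bigr\|\le\varepsilon .
\]
Its number of bit operations is polynomial in $L$, $\log(1/\delta)$ and $\log(1/\varepsilon)$. The margin need not be known.
\end{theorem}

\begin{proof}
We have $\lambda^{\bi,-}=-\lambda^{\bi',+}$ with $i_k'=n_k+1-i_k$, so we may assume $\sigma=+$. For $\delta'=\frac12,\frac14,\dots$, run the construction of Lemma~\ref{lem:basis} within its time bound, and test \eqref{eq:basis} exactly for $\gamma=\delta'^2/(6m)$. The test succeeds at the latest when $\delta'\le\delta$.

Apply Theorem~\ref{thm:fp} to $f(\xi)=\gamma T(\xi/\gamma)$ with $b=\lceil\log_2(1/\gamma)\rceil$ and $2^{-a}\le\gamma\varepsilon\|\mu\|/(2m)$. The oracle must approximate one ordered eigenvalue of each of $m$ rational Hermitian matrices. Bisection with exact inertia counts does this in polynomial time. If $\xi$ is the point returned, then $y=\Lambda(\xi/\gamma)$ has the required accuracy by \eqref{eq:back}.
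\end{proof}

The same coordinates show that the global theorem of \cite{Eisenmann} does not need right definiteness. The argument is the classical one for policy iteration \cite{Puterman}.

\begin{corollary}\label{cor:old}
Let the MEP be left definite with margin $\delta$, and let $\gamma=\delta^2/(6m)$. For $\sigma=+$ and $\bi=(1,\dots,1)$ or $\bi=(n_1,\dots,n_m)$, the iteration \eqref{eq:old} satisfies, from any starting vectors,
\[
\|\lambda^{(j)}-\lambda^{\bi,+}\|\le\frac{4m}{\gamma\|\mu\|}\,(1-\gamma)^{j-1}.
\]
\end{corollary}

\begin{proof}
As in Proposition~\ref{prop:contr}, each affine map $T_u(\xi)=\xi-W(u)\Lambda(\xi)$ is an order preserving contraction that maps $[-1/\gamma,1/\gamma]^m$ into itself. Let $\xi^j$ be the fixed point of $T_{u^{(j-1)}}$. Then $\Lambda(\xi^j)$ is a positive multiple of $\lambda^{(j)}$.

For $\bi=(1,\dots,1)$ we have $T\le T_u$ for all $u$. Hence $T_{u^{(j)}}(\xi^j)=T(\xi^j)\le\xi^j$. Iterating $T$ gives $\xi^*\le\xi^j$ for every $j$, and iterating $T_{u^{(j)}}$ gives $\xi^{j+1}\le T(\xi^j)$. Thus
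\[
0\le\xi^{j+1}-\xi^*\le T(\xi^j)-T(\xi^*),
\]
and the claim follows from $\|\xi^1-\xi^*\|_\infty\le2/\gamma$ and \eqref{eq:back}. For $\bi=(n_1,\dots,n_m)$, all componentwise inequalities are reversed.
\end{proof}

\section{Conclusion and outlook}

Given a condition bound, every eigenvalue of a locally definite MEP can be computed from its signed index by a globally convergent Newton-type method. The cost depends polylogarithmically on the conditioning in two situations: on average over the multiindices of any locally definite problem, and, by a different algorithm, for each multiindex of a left definite problem.

We do not know whether such a bound holds for each multiindex of every right definite problem. This question contains a well-known one. For $M\in\R^{m\times m}$ and $g\in\R^m$, take
\[
A_k(\lambda)=\operatorname{diag}\Bigl(\lambda_k,\ g_k\lambda_0+\sum_{\ell=1}^mM_{k\ell}\lambda_\ell\Bigr).
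\]
This MEP is right definite exactly when all principal minors of $M$ are positive. Its eigenvalue of multiindex $(2,\dots,2)$, scaled to $\lambda_0=1$, then solves the linear complementarity problem with data $(M,g)$. To our knowledge, no polynomial time algorithm is known for this class; see \cite{MVV} for current bounds.

We have not carried out numerical experiments. The parameters of Algorithm~\ref{alg} were chosen for the proofs, and its extrapolation from clustered nodes would require extended precision. A version suited to floating point arithmetic remains to be developed.

\begin{thebibliography}{99}

\bibitem{Atkinson} F.~V. Atkinson, \emph{Multiparameter eigenvalue problems}, Academic Press, New York, 1972.

\bibitem{Binding} P.~Binding, \emph{Multiparameter definiteness conditions}, Proc. Roy. Soc. Edinburgh Sect. A \textbf{89} (1981), 319--332; part II, \textbf{93} (1982), 47--61.

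\bibitem{CQS} X.~Chen, L.~Qi, and D.~Sun, \emph{Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities}, Math. Comp. \textbf{67} (1998), 519--540.

\bibitem{DMS} J.-P. Dedieu, G.~Malajovich, and M.~Shub, \emph{On the curvature of the central path of linear programming theory}, Found. Comput. Math. \textbf{5} (2005), 145--171.

\bibitem{DYY} B.~Dong, B.~Yu, and Y.~Yu, \emph{A homotopy method for finding all solutions of a multiparameter eigenvalue problem}, SIAM J. Matrix Anal. Appl. \textbf{37} (2016), 550--571.

\bibitem{Eisenmann} H.~Eisenmann, \emph{A Newton method for solving locally definite multiparameter eigenvalue problems by multiindex}, arXiv:2404.04194.

\bibitem{EN} H.~Eisenmann and Y.~Nakatsukasa, \emph{Solving two-parameter eigenvalue problems using an alternating method}, Linear Algebra Appl. \textbf{643} (2022), 137--160.

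\bibitem{Fearnley} J.~Fearnley, \emph{How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time}, arXiv:2612.02217.

\bibitem{GT} E.~Graf and A.~Townsend, \emph{A contour method for multiparameter eigenvalue problems}, arXiv:2609.24943.

\bibitem{Gromov} M.~Gromov, \emph{Entropy, homology and semialgebraic geometry}, Ast\'erisque \textbf{145--146} (1987), 225--240.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric algorithms and combinatorial optimization}, Springer, Berlin, 1988.

\bibitem{HV} J.~W. Helton and V.~Vinnikov, \emph{Linear matrix inequality representation of sets}, Comm. Pure Appl. Math. \textbf{60} (2007), 654--674.

\bibitem{Ji} X.~Ji, \emph{A two-dimensional bisection method for solving two-parameter eigenvalue problems}, SIAM J. Matrix Anal. Appl. \textbf{13} (1992), 1085--1093.

\bibitem{LPR} A.~S. Lewis, P.~A. Parrilo, and M.~V. Ramana, \emph{The Lax conjecture is true}, Proc. Amer. Math. Soc. \textbf{133} (2005), 2495--2499.

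\bibitem{MVV} H.~Ma, L.~A. V\'egh, and A.~Vladu, \emph{Newton steps are faster for linear complementarity problems}, arXiv:2611.07815.

\bibitem{MSS} A.~Marcus, D.~A. Spielman, and N.~Srivastava, \emph{Finite free convolutions of polynomials}, Probab. Theory Related Fields \textbf{182} (2022), 807--848.

\bibitem{MMP} A.~Mart\'inez-Finkelshtein, R.~Morales, and D.~Perales, \emph{Real roots of hypergeometric polynomials via finite free convolution}, arXiv:2309.10970.

\bibitem{MS} A.~Morgan and A.~Sommese, \emph{A homotopy for solving general polynomial systems that respects $m$-homogeneous structures}, Appl. Math. Comput. \textbf{24} (1987), 101--113.

\bibitem{Nuij} W.~Nuij, \emph{A note on hyperbolic polynomials}, Math. Scand. \textbf{23} (1968), 69--72.

\bibitem{OpenAI} OpenAI, \emph{Strongly polynomial linear programming}, preprint, November 2026.

\bibitem{Plestenjak} B.~Plestenjak, \emph{A continuation method for a right definite two-parameter eigenvalue problem}, SIAM J. Matrix Anal. Appl. \textbf{21} (2000), 1163--1184.

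\bibitem{Puterman} M.~L. Puterman, \emph{Markov decision processes}, Wiley, New York, 1994.

\bibitem{RDYL} J.~I. Rodriguez, J.-H. Du, Y.~You, and L.-H. Lim, \emph{Fiber product homotopy method for multiparameter eigenvalue problems}, Numer. Math. \textbf{148} (2021), 853--888.

\bibitem{SP} M.~Suilen and G.~A. P\'erez, \emph{The complete computational complexity of discounted robust Markov decision processes}, arXiv:2612.22698.

\bibitem{Volkmer} H.~Volkmer, \emph{Multiparameter eigenvalue problems and expansion theorems}, Lecture Notes in Mathematics, vol. 1356, Springer, Berlin, 1988.

\bibitem{Walsh} J.~L. Walsh, \emph{On the location of the roots of certain types of polynomials}, Trans. Amer. Math. Soc. \textbf{24} (1922), 163--180.

\bibitem{Yomdin} Y.~Yomdin, \emph{$C^k$-resolution of semialgebraic mappings}, Israel J. Math. \textbf{57} (1987), 301--317.

\end{thebibliography}

\end{document}
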